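\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rque}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}

\begin{document}

\title{A short proof of the central limit theorem for the averaged R\'ev\'esz regression estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mokkadem, Pelletier and Slaoui (2009) proved that a weighted average of R\'ev\'esz's recursive regression estimator is asymptotically normal, at the optimal rate, wherever the design density is positive. Their proof passes through a law of the iterated logarithm and a succession of almost sure bounds. We give a proof that uses one mean square inequality, one summation by parts and Lyapounov's theorem for independent variables. It allows a wider range of stepsizes and covers the nonaveraged estimator at the same time. Two short additional arguments give the strong pointwise and uniform rates of both estimators.
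\end{abstract}

\noindent{\bf Key words and phrases:} Recursive kernel regression; Stochastic approximation; Averaging; Central limit theorem.

\section{Introduction}

The procedure of Robbins and Monro (1951) produces estimators that can be updated without returning to past data. R\'ev\'esz (1973, 1977) adapted it to nonparametric regression. Consider independent copies $(X_n,Y_n)$ of a real pair $(X,Y)$, write $f$ for the density of $X$, and set $r(x)=\E(Y|X=x)$. Given a kernel $K$, bandwidths $(h_n)$, stepsizes $(\gamma_n)$ and a nonrandom $r_0(x)$, the generalized R\'ev\'esz estimator is
\begin{equation}\label{def}
r_n(x)=r_{n-1}(x)+\gamma_nZ_n(x)\,[Y_n-r_{n-1}(x)],\qquad
Z_n(x)=\frac1{h_n}K\Big(\frac{x-X_n}{h_n}\Big).
\end{equation}
R\'ev\'esz took $\gamma_n=1/n$; for other stepsizes see Gy\"orfi et al.\ (2002). Following Ruppert (1988) and Polyak (1990), Mokkadem, Pelletier and Slaoui (2009), called MPS below, introduced the average with positive weights
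\[
\bar r_n(x)=\frac1{Q_n}\sum_{k=1}^nq_kr_k(x),\qquad Q_n=\sum_{k=1}^nq_k .
\]
Their main result is the central limit theorem for $\bar r_n(x)$, Theorem~\ref{T4} below. It shows that the rate $n^{2/5}$ is reached whenever $f(x)>0$, without tuning the stepsize to $f(x)$. Mokkadem and Pelletier (2016) treat multivariate regressors.

MPS replace $r_n$ by an auxiliary sequence, for which they prove a law of the iterated logarithm. To control the difference, they start from a polynomial almost sure bound on $r_n-r$ and improve it repeatedly with a strong law for martingales. Their central limit theorem depends on all these steps.

Our first aim is to prove that theorem with no almost sure estimate and no martingale limit theorem. Since $r_{n-1}$ is independent of $(X_n,Y_n)$, squaring (\ref{def}) bounds the mean square error at the right order in one step. A summation by parts then shows that the averaged error obeys, up to a negligible term, a recursion of the same form as the nonaveraged error. The moments needed for Lyapounov's theorem all follow from one deterministic lemma on this recursion. The assumptions become weaker as a result: for $h_n=n^{-1/5}$ and $\gamma_n=n^{-\alpha}$, MPS require $17/20<\alpha<1$, while $1/5<\alpha<1$ suffices here. Our second aim is to derive the five other theorems of MPS from the same recursion.

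The tools are classical. Lemma~\ref{L1} is a form of the lemma of Chung (1954), and MPS use a variant of it. Proving an a priori bound before linearizing goes back to Sacks (1958); for averaged algorithms see Polyak and Juditsky (1992). Summation by parts is a standard way to treat averages (see, for instance, Fort (2015)), and MPS apply it to their auxiliary sequence. They also use exponential moments and a grid for the uniform rates, as we do. Two later works are closest to ours. Cardot, C\'enac and Zitt (2012) prove a central limit theorem for an averaged kernel algorithm estimating a conditional median, from almost sure convergence and a localized mean square bound. Dereich (2019) proves a general central limit theorem for weighted averages with bias and varying noise. It holds on the event that the algorithm converges, and rests on a mean square bound and an analysis of the coefficients of the solved and averaged recursion. These works handle nonlinear algorithms. For the linear algorithm (\ref{def}) we need neither almost sure convergence, nor localization, nor such an analysis, and we use none of their results.

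Section~\ref{S2} contains the statements. Section~\ref{S3} deduces them from five lemmas, which are proved in Section~\ref{S4}. The complete proof of the main theorem consists of Section~\ref{S3} up to the end of Section~\ref{S32}, and Sections~\ref{S41}--\ref{S43}.

\section{Assumptions and main results}\label{S2}

\begin{defi}
A nonrandom positive sequence $(v_n)$ belongs to $\GS(v)$ if $n(1-v_{n-1}/v_n)\to v$.
\end{defi}
We use the elementary properties of these classes (Galambos and Seneta (1973), Bojanic and Seneta (1973)). If $(v_n)\in\GS(v)$, then $v_n=n^{v+o(1)}$, $(v_n^p)\in\GS(pv)$ and, when $v>-1$, $\sum_{k\le n}v_k\sim nv_n/(1+v)$. The index of a product is the sum of the indices, and the index of a sum is the larger one.

Let $g$ be the density of $(X,Y)$ and $g_j(s)=\int t^jg(s,t)\,dt$, so that $f=g_0$ and $r=g_1/g_0$.
\begin{description}
\item[(A1)] $K$ is nonnegative and bounded, $\int K=1$, $\int zK(z)dz=0$ and $\int z^2K(z)dz<\infty$.
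\item[(A2)] $(\gamma_n)\in\GS(-\alpha)$ and $(h_n)\in\GS(-a)$ with $0<a<\alpha\le1$, and $(n\gamma_n)^{-1}\to\xi<\infty$.
\item[(A3)] The functions $g_0,g_1,g_2$ and $s\mapsto\int|t|^3g(s,t)dt$ are bounded, and $g_2$ is continuous at $x$. The derivatives $g_0'$ and $g_1'$ exist, are Lipschitz, and are differentiable at $x$.
\end{description}
The uniform results concern a bounded interval $I$ and require one more assumption.
\begin{description}
\item[(A4)] $K$ is Lipschitz, $\E\exp(t^*|Y|)<\infty$ for some $t^*>0$, and $r_0$ is bounded on $I$.
\end{description}
Set $m^*=\min\{(\alpha-a)/2,\,2a\}$, $s_n=\sum_{k\le n}\gamma_k$ and, for $f(x)>0$,
\[
b=\tfrac12\,[g_1''(x)-r(x)g_0''(x)]\int z^2K(z)dz,\qquad
\tau^2=f(x)\Var[Y|X=x]\int K^2(z)dz .
\]
In the notation of MPS, $b=f(x)m^{(2)}(x)$. We have $\tau>0$ because the conditional law of $Y$ has a density. Our theorems are numbered as in the arXiv version of MPS.

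\subsection{Asymptotic behaviour of the generalized estimator}

When $f(x)>m^*\xi$, set
\[
B=\frac{b}{f(x)-m^*\xi},\qquad V=\frac{\tau^2}{2(f(x)-m^*\xi)}.
\]

\begin{theor}[Weak pointwise rate of $r_n$]\label{T1}
Assume (A1)--(A3) and $f(x)>m^*\xi$.
\begin{enumerate}
\item If $\gamma_n^{-1}h_n^5\to c<\infty$, then $\sqrt{h_n/\gamma_n}\,(r_n(x)-r(x))\tod\mathcal N(\sqrt c\,B,V)$.
\item If $\gamma_n^{-1}h_n^5\to\infty$, then $h_n^{-2}(r_n(x)-r(x))\toP B$.
\end{enumerate}
\end{theor}

\begin{theor}[Strong pointwise rate of $r_n$]\label{T2}
Assume (A1)--(A3), $f(x)>m^*\xi$ and $3\alpha-a>2$.
\begin{enumerate}
\item If $\gamma_n^{-1}h_n^5/\ln s_n\to c<\infty$, then a.s.\ the sequence $\sqrt{h_n/(2\gamma_n\ln s_n)}\,(r_n(x)-r(x))$ is bounded, with limit set $[\sqrt{c/2}\,B-\sqrt V,\ \sqrt{c/2}\,B+\sqrt V]$.
\item If $\gamma_n^{-1}h_n^5/\ln s_n\to\infty$, then $h_n^{-2}(r_n(x)-r(x))\to B$ a.s.
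\end{enumerate}
\end{theor}

\begin{theor}[Strong uniform rate of $r_n$]\label{T3}
Assume (A1)--(A4) for all $x\in I$, and $\inf_If>m^*\xi$. Then $\sup_I|r_n-r|=O(\sqrt{\gamma_n/h_n}\,\ln n+h_n^2)$ a.s.
\end{theor}

Since $\xi>0$ forces $\alpha=1$, we have $m^*\xi=\min\{(1-a)/2,2a\}\xi$. Each of the two stepsize conditions of MPS therefore implies ours. The constants also agree with theirs: $m^*\xi=(1-a)\xi/2$ in Parts 1, while $m^*=2a$ in Parts 2 and whenever $c>0$.

\subsection{Asymptotic behaviour of the averaged estimator}

For $\bar r_n$ we add the following assumptions.
\begin{description}
\item[(A5)] $n\gamma_n\to\infty$.
\item[(A6)] $(q_n)\in\GS(-q)$ with $q<\min\{1-2a,(1+a)/2\}$.
\end{description}
Set
\[
\bar B=\frac{1-q}{1-q-2a}\,\frac b{f(x)},\qquad
\bar V=\frac{(1-q)^2}{1+a-2q}\,\frac{\Var[Y|X=x]}{f(x)}\int K^2(z)dz .
\]

\begin{theor}[Main theorem: weak pointwise rate of $\bar r_n$]\label{T4}
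Assume (A1)--(A3), (A5), (A6) and $f(x)>0$.
\begin{enumerate}
\item If $nh_n^5\to c<\infty$, then $\sqrt{nh_n}\,(\bar r_n(x)-r(x))\tod\mathcal N(\sqrt c\,\bar B,\bar V)$.
\item If $nh_n^5\to\infty$, then $h_n^{-2}(\bar r_n(x)-r(x))\toP\bar B$.
\end{enumerate}
\end{theor}

\begin{theor}[Strong pointwise rate of $\bar r_n$]\label{T5}
To the assumptions of Theorem~\ref{T4}, add $3\alpha-a>2$ and $n\gamma_n/\ln s_n\to\infty$.
\begin{enumerate}
\item If $nh_n^5/\ln\ln n\to c<\infty$, then a.s.\ the sequence $\sqrt{nh_n/(2\ln\ln n)}\,(\bar r_n(x)-r(x))$ is bounded, with limit set $[\sqrt{c/2}\,\bar B-\sqrt{\bar V},\ \sqrt{c/2}\,\bar B+\sqrt{\bar V}]$.
\item If $nh_n^5/\ln\ln n\to\infty$, then $h_n^{-2}(\bar r_n(x)-r(x))\to\bar B$ a.s.
\end{enumerate}
\end{theor}

\begin{theor}[Strong uniform rate of $\bar r_n$]\label{T6}
Assume (A1)--(A6) for all $x\in I$, and $\inf_If>0$. Then $\sup_I|\bar r_n-r|=O((nh_n)^{-1/2}\ln n+h_n^2)$ a.s.
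\end{theor}

\begin{rque}\rm
In each theorem, our conditions on the sequences follow from those of MPS. They always assume $\alpha>3/4$ and $(1-\alpha)/4<a<\alpha/3$, which gives $0<a<\alpha$ and $3\alpha-a>2$. For $\bar r_n$ they also assume $n\gamma_n/\ln s_n\to\infty$ and $1-\alpha<a<(4\alpha-3)/2$. Their Theorem 5 prints $\sqrt c$ for $\sqrt{c/2}$; the correct factor appears in their Lemma 9.
\end{rque}

\begin{rque}\rm
Two conventions that MPS use tacitly are explicit here. One is the boundedness of $r_0$ on $I$. The other concerns (A3), which they state for $\int t^j\partial_s^2g(s,t)dt$ in place of $g_j''(s)$. Their expansions of $\E Z_n$ and $\E(Y_nZ_n)$ identify the two by differentiation under the integral sign, and we read their assumption in the same way.
\end{rque}

\section{Main lines of the proofs}\label{S3}

We omit the argument $x$, and $C$ denotes constants. We assume (A1)--(A3) and $f>m^*\xi$ throughout. When dealing with $\bar r_n$ we also assume (A5) and (A6), so that $\xi=0$. Set
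\[
e_n=r_n-r,\qquad \eta_n=(Y_n-r)Z_n,\qquad f_n=\E Z_n,\qquad d_n=(f_n-Z_n)e_{n-1}.
\]
The $\eta_n$ are independent, and $d_n$ is centred given $\mathcal F_{n-1}=\sigma((X_k,Y_k):k<n)$. Equation (\ref{def}) becomes
\begin{equation}\label{err}
e_n=e_{n-1}+\gamma_n(\eta_n-Z_ne_{n-1})=(1-\gamma_nf_n)e_{n-1}+\gamma_n(\eta_n+d_n).
\end{equation}
We need the usual kernel moments:
\begin{equation}\label{mom}
\begin{gathered}
f_n=f+O(h_n^2),\qquad \E\eta_n=(b+o(1))h_n^2,\\
\E Z_n^2=O(h_n^{-1}),\qquad \E\eta_n^2=(\tau^2+o(1))h_n^{-1},\qquad \E|\eta_n|^3=O(h_n^{-2}).
\end{gathered}
\end{equation}
Indeed, a change of variable gives $\E[\psi(Y_n)Z_n^j]=h_n^{1-j}\iint K^j(z)\psi(t)g(x-h_nz,t)\,dt\,dz$. The first line follows from Taylor's formula for $g_0$ and for $g_1-r(x)g_0$, which vanishes at $x$, and dominated convergence. The second follows from the boundedness and continuity in (A3).

All our recursions are handled by the following deterministic lemma. Part (ii) is not needed for the main theorem.

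\begin{lemma}\label{L1}
Let $0<\lambda_n\to0$, $(n\lambda_n)^{-1}\to\ell<\infty$ and $\kappa_n\to\kappa$. Let the weight $(w_n)\in\GS(-\omega)$ satisfy $D:=\kappa-\omega\ell>0$, and suppose that, for large $n$,
\[
y_n=(1-\kappa_n\lambda_n)y_{n-1}+\lambda_nw_n\theta_n .
\]
(i) If $\theta_n\to\theta$, then $y_n/w_n\to\theta/D$. With $\le$ in the recursion, $\limsup y_n/w_n\le\theta/D$.\\
(ii) If $\sum\lambda_n\theta_n$ converges, then $y_n/w_n\to0$.
\end{lemma}

\begin{lemma}[Mean square error]\label{L2}
Let $m_n=\sqrt{\gamma_n/h_n}+h_n^2$. Then $\E e_n^2=O(m_n^2)$, and consequently $\E d_n^2=O(m_n^2/h_n)=o(1/h_n)$.
\end{lemma}

\subsection{One recursion for both estimators}\label{S31}

Put $H_0=0$ and $H_k=q_k(\gamma_k^{-1}-f)$. Multiplying (\ref{err}) by $q_k/\gamma_k$ and rearranging gives
\[
fq_ke_k=q_k(\eta_k+d_k)+q_k(f-f_k)e_{k-1}-H_k(e_k-e_{k-1}).
\]
Summing by parts, we obtain
\begin{equation}\label{abel}
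f\cdot(\bar r_n-r)=T_n+R_n,\qquad T_n=\frac1{Q_n}\sum_{k=1}^nq_k(\eta_k+d_k),
\end{equation}
where $Q_nR_n=\sum_{k\le n}[q_k(f-f_k)+H_k-H_{k-1}]e_{k-1}-H_ne_n$. The definition of $\GS$, applied to $(q_k/\gamma_k)$ and $(q_k)$, gives $|H_k-H_{k-1}|\le Cq_k/(k\gamma_k)$. Since $Q_n\sim nq_n/(1-q)$, it follows that
\begin{equation}\label{rem}
|R_n|\le\frac C{Q_n}\sum_{k=1}^nq_k\delta_k|e_{k-1}|+C\delta_n|e_n|,\qquad \delta_n=h_n^2+\frac1{n\gamma_n}.
\end{equation}
Now $e_n$ and $T_n$ (with $T_0=0$) both solve
\begin{equation}\label{u}
u_n=(1-\kappa_n\lambda_n)u_{n-1}+\lambda_n(\eta_n+d_n),
\end{equation}
where $\kappa_n\to\kappa$, $(\lambda_n)\in\GS(-\beta)$ and $(n\lambda_n)^{-1}\to\ell$, with the following values:
\[
\begin{array}{l|cccccc}
 & u_n&\lambda_n&\kappa_n&\kappa&\beta&\ell\\ \hline
\text{Case (a)}& e_n&\gamma_n&f_n&f&\alpha&\xi\\
\text{Case (b)}& T_n&q_n/Q_n&1&1&1&1/(1-q)
\end{array}
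\]
From now on we set, in both cases,
\[
v_n=\sqrt{\lambda_n/h_n},\qquad w_n=v_n+h_n^2,\qquad \omega=\min\{(\beta-a)/2,\,2a\},\qquad D=\kappa-\omega\ell .
\]
Then $(w_n)\in\GS(-\omega)$ and $D>0$. The last inequality is the condition $f>m^*\xi$ in Case (a), and it is exactly the bound on $q$ of (A6) in Case (b).

In Case (b) we have $v_n^2\sim(1-q)/(nh_n)$ and
\begin{equation}\label{const}
\frac b{fD}=\bar B\quad\text{if }a\le\tfrac15,\qquad\qquad \frac{(1-q)\tau^2}{2Df^2}=\bar V\quad\text{if }a\ge\tfrac15 .
\end{equation}
Moreover, any average $y_n=Q_n^{-1}\sum_{k\le n}q_kz_k$ satisfies $y_n=(1-\lambda_n)y_{n-1}+\lambda_nz_n$. Hence Lemma~\ref{L1} gives, for every $(w_n')\in\GS(-\omega)$,
\begin{equation}\label{ces}
z_n=o(w_n')\quad\Longrightarrow\quad \frac1{Q_n}\sum_{k=1}^nq_kz_k=o(w_n').
\end{equation}

\subsection{Proof of Theorems \ref{T1} and \ref{T4}}\label{S32}

\begin{lemma}[Weak pointwise rate of $u_n$]\label{L3}
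If $\lambda_n^{-1}h_n^5\to c<\infty$, then $u_n/v_n\tod\mathcal N(\sqrt c\,b/D,\ \tau^2/(2D))$. If $\lambda_n^{-1}h_n^5\to\infty$, then $u_n/h_n^2\toP b/D$.
\end{lemma}

Case (a) of this lemma is Theorem~\ref{T1}. In Case (b), the identity
\begin{equation}\label{gain}
\frac1{n\gamma_n}\sqrt{\frac{\gamma_n}{h_n}}=\frac1{\sqrt{n\gamma_n}}\,\frac1{\sqrt{nh_n}}
\end{equation}
and (A5) give $\delta_nm_n=o(w_n)$. By Lemma~\ref{L2}, (\ref{rem}) and (\ref{ces}), we get $\E|R_n|=o(w_n)$, so $R_n$ is negligible in both parts of Theorem~\ref{T4}.

In Part 1, $a\ge1/5$, with equality if $c>0$, and Lemma~\ref{L3} gives
\[
\sqrt{nh_n}\,T_n\tod\mathcal N\big(\sqrt c\,b/D,\ (1-q)\tau^2/(2D)\big).
\]
In Part 2, $a\le1/5$ and $T_n/h_n^2\toP b/D$. Theorem~\ref{T4} now follows from (\ref{abel}) and (\ref{const}). \hfill$\square$

\subsection{Proof of Theorems \ref{T2} and \ref{T5}}

\begin{lemma}[Strong pointwise rate of $u_n$]\label{L4}
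Assume $3\alpha-a>2$ and set $t_n=\sum_{k\le n}\lambda_k$. Almost surely,
\[
u_n=bh_n^2/D+S_n+o(w_n),
\]
where $S_n=o(h_n^2)$ if $5a<\beta$, and where $S_n/(v_n\sqrt{2\ln t_n})$ is bounded with limit set $[-\tau/\sqrt{2D},\ \tau/\sqrt{2D}]$ if $5a\ge\beta$.
\end{lemma}

In Part 1 of Theorem~\ref{T2} we have $5a\ge\beta$ and $w_n=O(v_n\sqrt{\ln t_n})$. In Part 2 we have $v_n\sqrt{\ln t_n}=o(h_n^2)$. Thus Case (a) of the lemma gives that theorem.

Case (a) also gives $e_n=O(\sqrt{\gamma_n\ln s_n/h_n}+h_n^2)$ a.s. With the notation of Case (b), (\ref{gain}) then yields
\[
\delta_n|e_n|=O\Big(v_n\sqrt{\ln s_n/(n\gamma_n)}\Big)+o(h_n^2)=o(w_n)\quad\text{a.s.}
\]
By (\ref{rem}) and (\ref{ces}), $R_n=o(w_n)$ a.s. Since $\ln t_n\sim\ln\ln n$ in Case (b), Theorem~\ref{T5} follows in the same way from Lemma~\ref{L4}, (\ref{abel}) and (\ref{const}). \hfill$\square$

\subsection{Proof of Theorems \ref{T3} and \ref{T6}}

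Here we assume (A4) and $\inf_If>m^*\xi$. The functions $g_0$ and $g_1$ are bounded with Lipschitz derivatives, hence Lipschitz. So $r$ is bounded and Lipschitz on $I$, and the orders of magnitude in (\ref{mom}) and the bound (\ref{rem}) hold uniformly on $I$. Let $I_n\subset I$ be a nonrandom set of $O(n^3)$ points such that every point of $I$ lies within $n^{-3}$ of $I_n$.

\begin{lemma}[Strong rate of $u_n$ on the grid]\label{L5}
Let $(L_n)\in\GS(0)$ with $L_n\ge1$, and suppose that a.s.\ $\sup_I|e_{n-1}|\le L_n$ for all large $n$. Then $\max_{I_n}|u_n|=O(L_n(v_n\ln n+h_n^2))$ a.s.
\end{lemma}

Both estimators are affine in $r_0(x)$, so they lie between their versions started from the constants $\pm\sup_I|r_0|$. We may therefore take $r_0$ constant. For large $n$ we have $0\le\gamma_nZ_n\le1$, so $r_n$ is a convex combination of $r_{n-1}$ and $Y_n$. By (A4) and the Borel--Cantelli lemma, $Y_n=O(\ln n)$ a.s. Hence $\sup_I|r_n|=O(\ln n)$ a.s. Next,
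\[
r_n(x)-r_n(y)=(1-\gamma_nZ_n(x))(r_{n-1}(x)-r_{n-1}(y))+\gamma_n(Z_n(x)-Z_n(y))(Y_n-r_{n-1}(y)).
\]
The Lipschitz constant of $r_n$ on $I$ thus increases by at most $O(\gamma_nh_n^{-2}\ln n)=O(n)$ at step $n$. Those of $r_n$ and $\bar r_n$ are therefore $O(n^2)$ a.s. Replacing $I$ by $I_n$ in either theorem changes the supremum by $O(1/n)=o(v_n)$.

Case (a) of Lemma~\ref{L5} with $L_n=\ln^2(n+2)$ now gives $\sup_I|e_n|\to0$ a.s. The lemma therefore applies with $L_n=1$, and Case (a) gives Theorem~\ref{T3}. In Case (b) it gives $\max_{I_n}|T_n|=O(v_n\ln n+h_n^2)$ a.s. Finally, Theorem~\ref{T3}, (\ref{rem}), (\ref{ces}) and (\ref{gain}) give $\sup_I|R_n|=o(v_n\ln n+h_n^2)$ a.s., and Theorem~\ref{T6} follows from (\ref{abel}). \hfill$\square$

\section{Proof of the lemmas}\label{S4}

\subsection{Proof of Lemma \ref{L1}}\label{S41}

Since $w_{n-1}/w_n=1+\omega/n+o(1/n)$, we can write
\begin{equation}\label{Dn}
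(1-\kappa_n\lambda_n)\,w_{n-1}/w_n=1-D_n\lambda_n,\qquad D_n\to D .
\end{equation}
For $n_0$ large, $P_n=\prod_{k=n_0+1}^n(1-D_k\lambda_k)^{-1}$ increases to infinity, because $\sum\lambda_n=\infty$. The recursion telescopes to
\begin{equation}\label{tel}
P_n\frac{y_n}{w_n}=\frac{y_{n_0}}{w_{n_0}}+\sum_{k=n_0+1}^nP_k\lambda_k\theta_k ,
\end{equation}
with $\le$ if the recursion is an inequality. As $P_k\lambda_k=(P_k-P_{k-1})/D_k$, Part (i) follows from Ces\`aro's lemma. Part (ii) follows from Kronecker's lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{L2}}

By induction, $\E e_n^2<\infty$. Square the first form of (\ref{err}) and use the independence of $e_{n-1}$ and $(Z_n,\eta_n)$:
\[
\E e_n^2\le(1-2\gamma_nf_n+2\gamma_n^2\E Z_n^2)\,\E e_{n-1}^2+2\gamma_n\E\eta_n\,\E e_{n-1}+2\gamma_n^2\E\eta_n^2 .
\]
With $\epsilon=f-m^*\xi>0$, we have $2\E\eta_n\,\E e_{n-1}\le\epsilon\,\E e_{n-1}^2+(\E\eta_n)^2/\epsilon$. By (\ref{mom}), and since $\gamma_n/h_n\to0$,
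\[
\E e_n^2\le\big(1-(2f-\epsilon+o(1))\gamma_n\big)\E e_{n-1}^2+C\gamma_nm_n^2 .
\]
Lemma~\ref{L1} applies with the weight $(m_n^2)\in\GS(-2m^*)$, because $2f-\epsilon-2m^*\xi=\epsilon>0$. It gives $\E e_n^2=O(m_n^2)$. Finally, $\E d_n^2=\Var(Z_n)\,\E e_{n-1}^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{L3}}\label{S43}

In both parts $h_n^2/w_n$ has a limit $p\in[0,1]$, and $v_n/w_n\to1-p$. It suffices to prove that
\begin{equation}\label{clt}
u_n/w_n\tod\mathcal N\big(pb/D,\ (1-p)^2\tau^2/(2D)\big).
\end{equation}
By linearity,
\begin{equation}\label{dec}
u_n=\mu_n+S_n+\Delta_n,
\end{equation}
where the three terms start from $u_0,0,0$ and solve (\ref{u}) with $\eta_n+d_n$ replaced by $\E\eta_n$, $\eta_n-\E\eta_n$ and $d_n$ respectively. Thus $\mu_n$ is nonrandom, and $S_n$ is a sum of nonrandom multiples of the independent variables $\eta_k-\E\eta_k$, $k\le n$. Let $\Lambda_n$ be the sum of the third absolute moments of these summands.

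For large $n$, each of the four sequences below satisfies $y_n=(1-\kappa_n\lambda_n)^jy_{n-1}+\lambda_nz_n$. The cross terms in the squares vanish because $\eta_n-\E\eta_n$ and $d_n$ are centred given $\mathcal F_{n-1}$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|l|c}
y_n&j&z_n&\lim y_n/w_n^j\\ \hline
\mu_n&1&\E\eta_n=(b+o(1))h_n^2&pb/D\\
\E S_n^2&2&\lambda_n\Var\eta_n=(\tau^2+o(1))v_n^2&(1-p)^2\tau^2/(2D)\\
\E\Delta_n^2&2&\lambda_n\E d_n^2=o(v_n^2)&0\\
\Lambda_n&3&\lambda_n^2\E|\eta_n-\E\eta_n|^3=O(v_n^4)&0
\end{array}
\]
The third column comes from (\ref{mom}) and Lemma~\ref{L2}. The last column is Lemma~\ref{L1}(i) with the weight $w_n^j$, for which $\kappa,\omega,D$ become $j\kappa,j\omega,jD$. If $p=1$, the first three rows give (\ref{clt}). If $p<1$, then $\Lambda_n/(\E S_n^2)^{3/2}\to0$, and (\ref{clt}) follows from Lyapounov's theorem. \hfill$\square$

\subsection{Proof of Lemma \ref{L4}}

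We use the following special case of the law of the iterated logarithm of Wittmann (1985). {\it Let $(\chi_n)$ be independent and centred, and let $\sigma_n^2=\sum_{k\le n}\E\chi_k^2$. If $\sigma_n\to\infty$, $\sigma_{n+1}/\sigma_n\to1$ and $\sum\sigma_n^{-3}\E|\chi_n|^3<\infty$, then $(2\sigma_n^2\ln\ln\sigma_n^2)^{-1/2}\sum_{k\le n}\chi_k$ has a.s.\ upper limit $1$ and lower limit $-1$.} The series condition also gives $\chi_n/\sigma_n\to0$ a.s. The increments of the normalized sums thus tend to zero, and their limit set is all of $[-1,1]$.

We treat the three terms of (\ref{dec}). First, $\mu_n=bh_n^2/D+o(w_n)$. This follows from Lemma~\ref{L1}(i), with the weight $h_n^2$ if $5a\le\beta$, and with the weight $w_n$ and $\theta=0$ otherwise.

Next, by Lemma~\ref{L2}, the variances of the terms of the martingale $\sum\lambda_nd_n/w_n$ add up to at most $C\sum\lambda_nv_n^2m_n^2/w_n^2$. In Case (a) this is $C\sum\gamma_n^2/h_n$, which is finite since $2\alpha-a>2-\alpha\ge1$. In Case (b) it is at most $C\sum m_n^2/n<\infty$. The martingale converges a.s., and Lemma~\ref{L1}(ii) gives $\Delta_n=o(w_n)$ a.s.

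It remains to study $S_n$. If $5a<\beta$ and $\ell>0$, then $\beta=1$ and
\[
\sum\lambda_n^2\Var(\eta_n)/w_n^2\le C\sum n^{-2}h_n^{-5}<\infty ,
\]
so the same argument gives $S_n=o(w_n)=o(h_n^2)$ a.s.

In all other cases $D=\kappa-\ell(\beta-a)/2$, so $v_n$ may be used as a weight in place of $w_n$. As in Section~\ref{S43}, $\E S_n^2\sim\tau^2v_n^2/(2D)$. By (\ref{tel}), $P_nS_n/v_n=\sum_{k=n_0}^n\chi_k$, with the independent centred variables
\[
\chi_{n_0}=S_{n_0}/v_{n_0},\qquad \chi_k=P_k\lambda_k(\eta_k-\E\eta_k)/v_k\quad(k>n_0).
\]
Here $\sigma_n^2\sim P_n^2\tau^2/(2D)$ and $\ln P_n\sim Dt_n$. Hence $\sigma_n\to\infty$, $\sigma_{n+1}/\sigma_n\to1$ and $\ln\ln\sigma_n^2\sim\ln t_n$. By (\ref{mom}), $\sigma_n^{-3}\E|\chi_n|^3=O(\lambda_nv_n)$, which is summable since $3\beta-a>2$. Wittmann's theorem shows that a.s.\ $S_n/(v_n\sqrt{2\ln t_n})$ is bounded with the stated limit set. If $5a<\beta$, this implies $S_n=o(h_n^2)$. \hfill$\square$

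\subsection{Proof of Lemma \ref{L5}}

Use the weight $w_n'=L_n(v_n+h_n^2/\ln n)$, which belongs to $\GS(-\omega)$, and define $D_n$ by (\ref{Dn}) for this weight. The convergence $D_n\to D$ is uniform on $I$. So there are $\rho>0$ and $n_0$ such that $\rho\le D_n<1/\lambda_n$ on $I$ for $n>n_0$. Set $U_{n_0}=0$ and
\[
U_n=(1-D_n\lambda_n)U_{n-1}+\varepsilon_n,\qquad
\varepsilon_n=\frac{\lambda_n}{w_n'}\big(\eta_n-\E\eta_n+d_n\mathbf 1_{\{|e_{n-1}|\le L_n\}}\big).
\]
Uniformly on $I$,
\[
\E[\varepsilon_n|\mathcal F_{n-1}]=0,\qquad \E[\varepsilon_n^2|\mathcal F_{n-1}]\le C\lambda_n,\qquad |\varepsilon_n|\le Cv_n(1+|Y_n|).
\]
For $n_0$ large, $\varepsilon_n^2\exp|\varepsilon_n|$ is at most $C\varepsilon_n^2$ on $\{|Y_n|\le1/v_n\}$, and at most $C\exp(t^*|Y_n|/2)$ on the complement. Since $\exp z\le1+z+z^2\exp|z|$, (A4) gives
\[
\E[\exp(\pm\varepsilon_n)|\mathcal F_{n-1}]\le1+C\lambda_n+C\exp(-t^*/(2v_n))\le\exp(C_1\lambda_n)
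\]
for some constant $C_1$. By Jensen's inequality, $y_n=\ln\E\exp(\pm U_n)$ satisfies $y_n\le(1-D_n\lambda_n)y_{n-1}+C_1\lambda_n$. Hence $y_n\le C_1/\rho$ by induction. Markov's inequality gives $\mathbb P(\max_{I_n}|U_n|>5\ln n)=O(n^{-2})$, so $\max_{I_n}|U_n|=O(\ln n)$ a.s.

Almost surely, for large $n$, the indicator in $\varepsilon_n$ equals $1$ on all of $I$. Since $|\E\eta_n|/w_n'\le C\ln n$, the finite quantity $W_n=\sup_I|u_n/w_n'-U_n|$ then satisfies
\[
W_n\le(1-\rho\lambda_n)W_{n-1}+C\lambda_n\ln n .
\]
Lemma~\ref{L1}(i) with the weight $\ln n$ gives $W_n=O(\ln n)$. Therefore $\max_{I_n}|u_n|=O(w_n'\ln n)$ a.s. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BS} Bojanic, R. and Seneta, E. (1973), A unified theory of regularly varying sequences, {\em Math. Z.}, {\bf 134}, 91--106.

\bibitem{CCZ} Cardot, H., C\'enac, P. and Zitt, P.-A. (2012), Recursive estimation of the conditional geometric median in Hilbert spaces, {\em Electron. J. Statist.}, {\bf 6}, 2535--2562; arXiv:1204.3213.

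\bibitem{Ch} Chung, K.L. (1954), On a stochastic approximation method, {\em Ann. Math. Statist.}, {\bf 25}, 463--483.

\bibitem{De} Dereich, S. (2019), General multilevel adaptations for stochastic approximation algorithms, arXiv:1912.08130.

\bibitem{Fo} Fort, G. (2015), Central limit theorems for stochastic approximation with controlled Markov chain dynamics, {\em ESAIM Probab. Stat.}, {\bf 19}, 60--80; arXiv:1309.3116.

\bibitem{GS} Galambos, J. and Seneta, E. (1973), Regularly varying sequences, {\em Proc. Amer. Math. Soc.}, {\bf 41}, 110--116.

\bibitem{Gy} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002), {\em A distribution-free theory of nonparametric regression}, Springer, New York.

\bibitem{MP} Mokkadem, A. and Pelletier, M. (2016), The multivariate R\'ev\'esz's online estimator of a regression function and its averaging, {\em Math. Methods Statist.}, {\bf 25}, doi:10.3103/S1066530716030017.

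\bibitem{MPS} Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function, {\em ALEA}, {\bf 6}, 63--114; arXiv:0812.3973.

\bibitem{Po} Polyak, B.T. (1990), New method of stochastic approximation type, {\em Automat. Remote Control}, {\bf 51}, 937--946.

\bibitem{PJ} Polyak, B.T. and Juditsky, A.B. (1992), Acceleration of stochastic approximation by averaging, {\em SIAM J. Control Optim.}, {\bf 30}, 838--855.

\bibitem{R73} R\'ev\'esz, P. (1973), Robbins-Monro procedure in a Hilbert space and its application in the theory of learning processes I, {\em Studia Sci. Math. Hung.}, {\bf 8}, 391--398.

\bibitem{R77} R\'ev\'esz, P. (1977), How to apply the method of stochastic approximation in the non-parametric estimation of a regression function, {\em Math. Operationsforsch. Statist., Ser. Statistics}, {\bf 8}, 119--126.

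\bibitem{RM} Robbins, H. and Monro, S. (1951), A stochastic approximation method, {\em Ann. Math. Statist.}, {\bf 22}, 400--407.

\bibitem{Ru} Ruppert, D. (1988), Efficient estimators from a slowly converging Robbins-Monro process, Tech. Rep. 781, School of Oper. Res. and Ind. Engrg., Cornell University.

\bibitem{Sa} Sacks, J. (1958), Asymptotic distribution of stochastic approximation procedures, {\em Ann. Math. Statist.}, {\bf 29}, 373--405.

\bibitem{Wi} Wittmann, R. (1985), A general law of iterated logarithm, {\em Z. Wahrsch. Verw. Gebiete}, {\bf 68}, 521--543.

\end{thebibliography}
\end{document}
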